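# Collective spiking of positive entropy leaves no drifting rotators in an adaptive Kuramoto network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially synchronized Kuramoto population consists of locked and drifting rotators. We ask what becomes of this division when adaptation makes the population collectively chaotic. For the three-dimensional mean field of the bimodal Kuramoto model with linear feedback, we prove that every ergodic spiking or bursting state of positive entropy entrains the rotators of almost every natural frequency. Stationary and periodic states always leave a positive fraction adrift. No uniform hyperbolicity, product structure or periodic orbit is assumed. On average over the frequency, the entrainment rate in a spiking state decays as $\omega^{-8}$, with an explicit constant. Spiking states of positive entropy, not necessarily attracting, are shown to exist for arbitrarily slow adaptation and suitable parameters. Entrainment at almost every frequency extends to non-periodic analytic fields generated by analytic flows, in hyperbolic states of positive entropy with a cross-section and one expanding direction.

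***Introduction.*** Kuramoto's theory divides a population in two. The locked rotators forget their initial phases, while the drifting ones remember them forever [1,2]. The division rests on a constant mean field. Exact reductions [3,4] have since revealed chaotic mean fields, under periodic forcing [5] and in coupled populations [6]. Ciszak, Marino, Torcini and Olmi found that a linear feedback on the coupling makes a single population spike and burst chaotically [7,8]. These studies describe the order parameter, and they leave open whether any rotator still drifts.

Weak common noise entrains oscillators [9], and a chaotic drive can do the same [10]. Transversal exponents have also been measured in finite Kuramoto networks [11]. Rigorous results come from spectral theory, since a rotator obeys the phase equation of a Dirac operator and the drifting frequencies form its absolutely continuous spectrum. Kotani's theory excludes this spectrum when the past of the potential does not determine its future [12], but a mean field is deterministic. The closest results for chaotic potentials use a non-invertible map or a discontinuous observable [13], or a generic choice of the cocycle [14,15]. Avila, Damanik and Zhang treat uniformly hyperbolic maps and measures with local product structure, and obtain a much smaller exceptional set than ours [16]. A self-generated field, however, cannot be chosen generically, and a state of positive entropy need not have any periodic orbit in its support.

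Here we show that positive entropy alone removes the drifting rotators from the spiking and bursting states of Ref. [7]. Entropy gives the state positive capacity along its unstable manifolds. This lets us carry an identity, by analytic continuation, from the drifting frequencies to infinite frequency, where the feedback law contradicts it. We then compute the mean entrainment rate of the fast rotators, construct states of positive entropy, and treat analytic models.

***The model.*** The network of Ref. [7] without inertia is

$$\dot\theta_i=\omega_i+\frac SN\sum_j\sin(\theta_j-\theta_i),\qquad \dot S=\varepsilon(K-S-\alpha R),$$

where $R$ is the modulus of the order parameter. The frequency density $g$ is the average of two Lorentzians of half-width $\Delta$ centered at $\pm\omega_0$, and $\varepsilon,\alpha,\Delta,\omega_0>0$. We take the $N\to\infty$ equations of Ref. [7], in which the two subpopulations have equal coherence $\rho$ and phase difference $\phi$. With $z=x+iy=\rho e^{i\phi/2}$ and $|z|\le1$, they read

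$$\dot z=(i\omega_0-\Delta)z+\tfrac12h(1-z^2),\qquad \dot S=\varepsilon(K-S-\alpha|x|),\qquad h=Sx. \tag{1}$$

The order parameter is $x$, so that $R=|x|$.

A *state* is an ergodic invariant probability measure $\mu$ with compact support $\Lambda$. Averages over it are written $\langle\cdot\rangle$. A state is *spiking* if $z\neq0$ on $\Lambda$ and $R$ vanishes somewhere on every orbit of $\Lambda$. This includes bursts separated by spikes. At a zero of $x$ one has $\dot x=-\omega_0y\ne0$. By compactness, the intervals between zeros are bounded above and below.

A rotator in a field $h$, which we allow to be complex, obeys $\dot\theta=\omega+\mathrm{Im}(he^{-i\theta})$. As is well known [17], $e^{i\theta}=\psi_1/\psi_2$ for a solution of

$$\dot\psi=A_h\psi,\qquad A_h=\frac12\begin{pmatrix}i\omega&h\\ \bar h&-i\omega\end{pmatrix}. \tag{2}$$

The propagator $\Phi_h(t,s)$ is entire in $\omega$, and it lies in $SU(1,1)$ for real $\omega$. The function

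$$L(\omega)=\lim_{t\to\infty}\frac2t\big\langle\log\|\Phi_h(t,0)\|\big\rangle\ge0$$

is subharmonic on $\mathbb C$, and in particular upper semicontinuous [18].

Let $\omega$ be real and $L(\omega)>0$. By Oseledets' theorem, along almost every macroscopic orbit all initial phases but one converge to a common trajectory at the rate $L(\omega)$. We call such a rotator *entrained*. The others are *drifting*, and their fraction is

$$D=\int_Eg\,d\omega,\qquad E=\{\omega\in\mathbb R:L(\omega)=0\}.$$

For a constant field $E=\{|\omega|\ge|h|\}$, which is Kuramoto's division.

***Entrainment in the spiking and bursting regimes.*** The first two results hold for all values of the parameters.

**Theorem 1.** *(a) Every stationary or periodic state of (1) has $D>0$.*

*(b) Every spiking state whose support has positive topological entropy has $D=0$. In particular this holds if the state has positive Kolmogorov–Sinai entropy.*

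In case (b), non-atomic phase distributions collapse to a moving point at almost every frequency. If $Z_\omega$ is the mean of $e^{i\theta}$ over the rotators of frequency $\omega$, then $\int g|Z_\omega|^2d\omega\to1$, although $R$ keeps returning to zero.

**Theorem 2.** *In every spiking state of (1), with $s_j$ the zeros of $R$ along a typical orbit,*

$$\lim_{\Omega\to\infty}\frac1\Omega\int_0^\Omega\omega^8L(\omega)\,d\omega=9\varepsilon^2\alpha^2\lim_{T\to\infty}\frac1T\sum_{0<s_j<T}\dot x(s_j)^4 .$$

The same law thus governs periodic and chaotic spiking. Chaos spreads the entrainment over almost all frequencies.

**Theorem 3.** *Let $\omega_0/\Delta>1$ be sufficiently close to 1, and let $\alpha>0$. For every sufficiently small $\varepsilon$ there is an open interval of $K$ for which (1) has a spiking state of positive Kolmogorov–Sinai entropy.*

***Exact analysis of a single rotator.*** In this section fields are Lipschitz and bounded by $B$. We write $\eta=\mathrm{Im}\,\omega$, and $\sigma_1,\sigma_3$ are the Pauli matrices.

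The change of basis $\begin{pmatrix}1&ih/2\omega\\-i\bar h/2\omega&1\end{pmatrix}$ turns $A_h$ into $\frac i2\omega\sigma_3+O(1/\omega)$. Hence, for large $|\omega|$,

$$\|\Phi_h(t,s)\|\le2e^{(|\eta|/2+C/|\omega|)|t-s|}. \tag{3}$$

For a $T$-periodic field and real $\omega$ it also gives $\mathrm{tr}\,\Phi_h(T,0)=2\cos(\omega T/2)+O(1/\omega)$. The trace lies in $(-2,2)$ on a non-empty open set, where $L=0$. This proves Theorem 1(a).

The ratio $w=\psi_1/\psi_2$ obeys $\dot w=i\omega w+\frac12(h-\bar hw^2)$, and therefore

$$\tfrac{d}{dt}(1-|w|^2)=2\eta|w|^2-(1-|w|^2)\,\mathrm{Re}(\bar hw). \tag{4}$$

For $\eta>0$ the disc $1-|w|^2\ge c_\eta:=2\eta/(2\eta+B)$ is forward invariant. Let $w,\tilde w$ be solutions in this disc for the fields $h,p$. Their difference obeys

$$\dot\delta=\big[i\omega-\tfrac12(\bar hw+\bar p\tilde w)\big]\delta+\tfrac12\big[h-p-(\bar h-\bar p)w\tilde w\big].$$

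Estimating the first bracket by (4), we get

$$|\delta(t)|\le c_\eta^{-1}\Big[e^{-\eta(t-s)}|\delta(s)|+\int_s^te^{-\eta(t-r)}|h-p|\,dr\Big]. \tag{5}$$

So exactly one solution $u_h(t,\omega)$ stays in the disc for all times. Reversing time gives in the same way a ratio $v_h=\psi_2/\psi_1$. These Weyl functions are holomorphic in the upper half-plane $\mathbb C^+$ and bounded by $\min(1,B/\eta)$. They are continuous under locally uniform convergence of the fields.

A field is *reflectionless* on a real set if the boundary values satisfy $v_h=\bar u_h$ almost everywhere on it. The property does not depend on $t$, since $SU(1,1)$ commutes with inversion in the unit circle. The next lemma is Kotani's theory [12], and we include a proof for completeness.

**Lemma 1.** *Being reflectionless on a given set is preserved by locally uniform limits of uniformly bounded fields. Every orbit of $\Lambda$ is reflectionless on $E$. Every other state carried by $\Lambda$ has zero exponent almost everywhere on $E$.*

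*Proof.* Under such limits the boundary values of $u,v$ converge weak-$*$ in $L^\infty$, and the condition $v=\bar u$ is real-linear. This gives the first claim.

On $\mathbb C^+$ we have $L=\eta+\mathrm{Re}\langle\bar hu\rangle$. Averaging the derivative of $\log(1-|u|^2)$, and its analogue for $v$, gives

$$\frac L\eta=\Big\langle\frac{1+|u|^2}{1-|u|^2}\Big\rangle=\Big\langle\frac{1+|v|^2}{1-|v|^2}\Big\rangle .$$

Averaging the identity $\frac d{dt}\frac{v\,\partial_\omega u}{1-uv}=\frac{iuv}{1-uv}+\frac12\bar h\,\partial_\omega u$ gives $\partial_\eta L=\mathrm{Re}\big\langle\frac{1+uv}{1-uv}\big\rangle$. Hence

$$L/\eta-\partial_\eta L=\sum_{n\ge1}\langle|u^n-\bar v^n|^2\rangle .$$

The positive harmonic function $\partial_\eta L$ has finite boundary values almost everywhere, and $L\to0$ at the points of $E$. So the left side tends to zero almost everywhere on $E$. By Fatou's lemma almost every orbit is reflectionless on $E$, and the first claim extends this to $\Lambda$.

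Finally, $1-|u|^2=1-uv\ne0$ almost everywhere on $E$, because a nonzero bounded holomorphic function cannot vanish on a boundary set of positive measure. In any state on $\Lambda$, $u(t)$ is then a stationary process in the open unit disc, transported by $\Phi_h$. By recurrence $\|\Phi_h(t,0)\|$ is bounded along a sequence $t\to\infty$, so the exponent vanishes. ∎

Next we compare two fields with $|h-p|\le Ce^{\chi t}$, where $\chi>0$. Wherever the limit exists, define the unstable holonomy [15]

$$H(t,\omega)=\lim_{s\to-\infty}\Phi_h(t,s)\Phi_p(s,t).$$

On $\mathbb C^+$ define

$$G=P_h\begin{pmatrix}a'&0\\0&a\end{pmatrix}P_p^{-1},\qquad P_h=\begin{pmatrix}1&u_h\\v_h&1\end{pmatrix},\qquad a=\exp\frac12\int_{-\infty}^t(\bar hu_h-\bar pu_p), \tag{6}$$

with $a'$ fixed by $\det G=1$. Both matrices map solutions of (2) for $p$ to solutions for $h$.

By (5), $|u_h-u_p|\le Ce^{\chi t}/(\eta c_\eta)$, and $|\det P_h|,|\det P_p|\ge c_\eta$. So $G$ is holomorphic and tends to $I$ as $\eta\to\infty$. On $\eta\ge\eta_0>0$ it is bounded in terms of $B,C,\chi,\eta_0,t$ only.

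If $w$ is the solution for $h$ with $w(s)=u_p(s)$, then (5) gives $|w-u_h|(t)+\int_s^t|w-u_h|\to0$ as $s\to-\infty$. Therefore, on all of $\mathbb C^+$,

$$\Phi_h(t,s)\Phi_p(s,t)\binom{u_p}{1}\to a\binom{u_h}1 . \tag{7}$$

Consequently

$$\det H=1,\qquad H(\bar\omega)=\sigma_1\overline{H(\omega)}\sigma_1,\qquad H\binom{u_p}1=a\binom{u_h}1\ \text{ for }\eta>0. \tag{8}$$

Now use Duhamel's formula $H=I+\int_{-\infty}^t\Phi_h(t,s)(A_h-A_p)\Phi_p(s,t)\,ds$. With (3) it shows that $H$ is holomorphic and bounded on $Q=\{|\eta|<\chi/2,\ |\omega|>\Omega\}$, for large $\Omega$.

**Lemma 2.** *(i) Let a matrix function satisfy (8) and be holomorphic in a disc centered on the real axis. If $h$ and $p$ are reflectionless on a subset of positive measure of its diameter, the function equals $G$ in the upper half-disc.*

*(ii) If $H=G$ on $Q\cap\mathbb C^+$, then $H$ extends holomorphically to $\omega=\infty$ for every $t$, and*

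$$H=I+H_1(t)/\omega+\cdots,\qquad h-p=-2i\,(H_1)_{12}. \tag{9}$$

*Proof.* (i) On the real axis, (8) shows that the matrix maps $(1,\bar u_p)^T$ to a multiple of $(1,\bar u_h)^T$. So $\det\big[H(1,v_p)^T,(1,v_h)^T\big]$ vanishes on a boundary set of positive measure, and hence identically. Together with (8), this characterizes $G$.

(ii) The function $H$ on $Q$, the function $G$ and its reflection glue to a bounded holomorphic function on $|\omega|>\Omega$. Its value at infinity is $I$. The constant Laurent coefficient of $\dot H=A_hH-HA_p$ gives (9). ∎

***Continuation along the unstable manifolds.*** Part (i) gives $H=G$ near the drifting frequencies, while part (ii) needs it near infinity. In between, $L$ may exceed $\chi$ and the limit defining $H$ may diverge. Entropy bridges this gap.

We consider a state of positive entropy with a cross-section. This means an analytic hypersurface, transverse to the flow, that meets every orbit of $\Lambda$ and intersects $\Lambda$ in a compact set. Let $F$ be the return map, $\nu$ the induced measure, and $t_n(X)$ the time from $F^{-n}X$ to $X$. We assume that $F$ has one positive Lyapunov exponent and that the others are negative. For three-dimensional flows this follows from Ruelle's inequality.

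For a spiking state of (1) we take the plane $x=x_0$, with $x_0>0$ small. Since $x=0$ is crossed transversally, the crossing times are analytic. So are $F$, the return time, and the propagator over one return.

We use two standard facts, which involve $F$ only near $\Lambda$. We write $\varphi_t$ for the flow and $\mathbb D$ for the unit disc.

**(P)** *Pesin's unstable manifold theorem* [19]. There are $\kappa<1$ and a measurable family of holomorphic embeddings $\gamma_X$ of $\mathbb D$ into complex balls of a fixed small radius about $X$. They are real on $(-1,1)$ and satisfy

$$\gamma_X(0)=X,\qquad \varphi_{-t_1(X)}\circ\gamma_X=\gamma_{F^{-1}X}\circ f_X,\qquad|f_X(\xi)|\le\kappa|\xi| .$$

To obtain this form, apply the theorem to the holomorphic extension of $F$ in Lyapunov charts, and rescale the tempered radii to 1. Then slide each point $Y$ of the leaf along the flow by the time $\lim_n[t_n(X)-t_n(Y)]$.

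**(LY)** *The Ledrappier–Young formula* [20]. The conditional measures of $\nu$ on unstable manifolds have dimension equal to the entropy divided by the positive exponent.

By (LY), for almost every $X$ the compact set

$$\mathcal C_X=\{\xi\in[-\tfrac12,\tfrac12]:\gamma_X(\xi)\in\Lambda\}$$

has positive Hausdorff dimension in every neighborhood of 0. It therefore has positive logarithmic capacity there [21].

Put $\chi=\log(1/\kappa)/\max t_1$ and $U=\{\omega\in\mathbb C:L<\chi\}$. This open set contains $E$, and it contains $Q$ by (3). For $\xi\in\mathcal C_X$, the fields $h$ of $\gamma_X(\xi)$ and $p$ of $X$ satisfy $|h-p|\le Ce^{\chi t}$ with a uniform $C$.

Let $M^n_X(\xi,\omega)$ be the propagator from time $-t_n(X)$ to 0 along the orbit of $\gamma_X(\xi)$. It is holomorphic on $\mathbb D\times\mathbb C$, and $M^1_X$ is uniformly bounded for bounded $\omega$. The matrices $H^n=M_X^n(\xi)M_X^n(0)^{-1}$ satisfy

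$$H^{n+1}=H^n\big[I+O(\kappa^n\|M^n_X(0)\|^2)\big].$$

Apply Kingman's theorem to the supremum of the norm over each of countably many small discs covering $U$. For almost every $X$, the error term is then exponentially small, locally uniformly on $U$. So the holonomy $H_X(\xi,\omega)=\lim H^n$ is holomorphic on $\mathbb D\times U$, and

$$H_X(\xi)=M^1_X(\xi)\,H_{F^{-1}X}(f_X\xi)\,M^1_X(0)^{-1},\qquad H_X(0)=I. \tag{10}$$

**Lemma 3.** *Suppose that $E$ has positive measure. For almost every $X$, $H_X$ extends holomorphically to $\mathbb D\times[U\cup(\mathbb C\setminus\mathbb R)]$. For $\xi\in\mathcal C_X$ it equals $G$ on $\mathbb C^+$, so that (9) holds.*

*Proof.* We combine the dynamics with the method used for separately analytic functions [22]. Choose a disc $V\subset U$ with real center that meets $E$ in positive measure. By Lemmas 1 and 2(i), $H_X=G$ on $V\cap\mathbb C^+$ for $\xi\in\mathcal C_X$.

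Fix $\omega_*\in V\cap\mathbb C^+$, and map $\mathbb C^+$ onto $\mathbb D$ by $\zeta=(\omega-\omega_*)/(\omega-\bar\omega_*)$. Expand $H_X=\sum_kb_k(X,\xi)\zeta^k$, and for $0<r<1$ set

$$m(X,r)=\limsup_{k\to\infty}\frac1k\log^+\max_{|\xi|\le r}\|b_k(X,\xi)\| .$$

This function is measurable, nondecreasing in $r$, and bounded by a constant that depends only on $V$ and $\omega_*$.

Since $M^1_X$ is entire in $\omega$, Eq. (10) gives $m(X,r)\le m(F^{-1}X,\kappa r)$. Integrating over the invariant measure $\nu$ and using monotonicity, we find

$$m(X,r)=m(X,\kappa r)\quad\text{almost everywhere.} \tag{11}$$

The functions $k^{-1}\log^+\|b_k\|$ are subharmonic in $\xi$, and they are at most $m(X,r)+o(1)$ on $|\xi|\le r$. On $\mathcal C_X$ they tend to zero uniformly, by Cauchy's estimates for $G$. The set $\mathcal C_X\cap\{|\xi|\le\kappa r/2\}$ has positive capacity. Its harmonic measure in $|\xi|<r$ is therefore at least some $c>0$ on the circle $|\xi|=\kappa r$. The two-constants theorem [21] gives

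$$m(X,\kappa r)\le(1-c)\,m(X,r).$$

With (11), this forces $m=0$. Hence the series defines a holomorphic function $G_X$ on $\mathbb D\times\mathbb C^+$. It satisfies (10), and it equals $G$ for $\xi\in\mathcal C_X$.

It remains to show that $G_X=H_X$ on every component of $U\cap\mathbb C^+$. Fix $\omega$ in a countable dense subset. Iterating (10) gives

$$G_X(\xi)=H^n\,M^n_X(0)\,G_{F^{-n}X}(\xi_n)\,M^n_X(0)^{-1},\qquad|\xi_n|\le\kappa^n .$$

By Poincaré recurrence, $\max_{|\xi|\le1/2}\|G_{F^{-n}X}\|$ is bounded along a subsequence. Along it $G_{F^{-n}X}(\xi_n)=I+O(\kappa^n)$, and the right side tends to $H_X(\xi)$. Reflection gives the extension to the lower half-plane. ∎

***Role of the linear feedback.*** We can now prove Theorem 1(b). Along a spiking orbit $S$ is $C^1$ and piecewise analytic, and $\ddot S$ jumps by $-2\varepsilon\alpha|\dot x|$ at the zeros of $x$. It follows that $h=Sx$ is $C^2$ and $z$ is $C^3$. The third derivative of $h$ jumps exactly at these zeros, by

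$$[h''']=-6\varepsilon\alpha\,\dot x|\dot x|=6\varepsilon\alpha\omega_0^2\,y|y|. \tag{12}$$

Suppose that $D>0$. By the variational principle and Lemma 1, we may replace $\mu$ by a spiking state of positive entropy for which $E$ still has positive measure. Take $X$ as in Lemma 3, and $\xi\in\mathcal C_X$.

The matrix $H(t)=\Phi_h(t,0)H(0)\Phi_p(0,t)$ is $C^3$ in $t$. So is its contour integral $H_1$, and by (9) so is $h-p$. By (12), all the orbits through $\gamma_X(\mathcal C_X)$ have the same zeros of $x$, with the same values of $y$ there.

Let $s_1<s_2$ be consecutive zeros. By the symmetry $z\to-z$ we may assume that $x>0$ between them, so that $y(s_1)<0$. At time $s_1$ these orbits differ only in $S_1=S(s_1)$, which therefore takes infinitely many values in a bounded set.

Replace $|x|$ by $x$ in (1) and keep $z(s_1)$ fixed. The new system is polynomial and preserves $|z|\le1$, so $x(s_2)$ is a real-analytic function of $S_1\in\mathbb R$. Its zeros accumulate, and so it vanishes for every $S_1$.

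For large $S_1$, however, $cS_1\le S\le2S_1$ on $[s_1,s_2]$ with a fixed $c>0$. The equations are

$$\dot x=-\Delta x-\omega_0y+\tfrac12Sx(1-x^2+y^2),\qquad\dot y=-\Delta y+\omega_0x-Sx^2y .$$

Put $x_*=8\omega_0/(cS_1)$. While $0\le x\le x_*$ we have $\dot x\ge-\omega_0y$ and $\dot y=O(1)$. So $x$ reaches $x_*$ in a time $O(1/S_1)$. At $x=x_*$ we have $\dot x>0$ for every $|y|\le1$. Hence $x(s_2)\ge x_*>0$, a contradiction. ∎

***Entrainment of the fast rotators.*** The jumps (12) also give Theorem 2. Put $\omega=i\eta$ with $\eta$ large, and

$$\tilde u(\eta)=\frac h{2\eta}-\frac{\dot h}{2\eta^2}+\frac{4\ddot h-h^3}{8\eta^3},\qquad P=\begin{pmatrix}1&\tilde u(\eta)\\ \tilde u(-\eta)&1\end{pmatrix}.$$

Both $A_h$ and $P$ are unchanged by $\eta\to-\eta$ followed by conjugation with $\sigma_1$. Therefore

$$P^{-1}(A_hP-\dot P)=\begin{pmatrix}d(-\eta)&q(\eta)\\q(-\eta)&d(\eta)\end{pmatrix}.$$

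The entries are convergent Laurent series in $\eta$, piecewise smooth in $t$. Direct substitution gives $d=\eta/2+O(1/\eta)$ and $q=\varrho\,\eta^{-3}+O(\eta^{-4})$, where $\varrho+\frac12h'''$ is continuous. The trace is a time derivative, so $\langle d\rangle$ is odd in $\eta$. The difference $\beta=d(\eta)-d(-\eta)$ is odd as well.

In this basis the Weyl function $w$ obeys $\dot w=-\beta w+q(\eta)-q(-\eta)w^2$, and

$$\tfrac12L(i\eta)=\langle d(\eta)+q(-\eta)w\rangle .$$

Thus $w=O(\eta^{-4})$. Integrating Duhamel's formula by parts gives

$$w=\frac{q(\eta)}\beta-\frac{\dot\varrho}{\eta^5}-\frac1{\eta^4}\sum_{s_j<t}[\varrho]_je^{-\eta(t-s_j)},$$

up to an error of mean modulus $O(\eta^{-6})$. Here $\dot\varrho$ is the derivative between the jumps.

The first term contributes an odd function of $\eta$ to $L/2$. Write $\overline\sum$ for a sum over the zeros per unit time, so that $\langle\varrho\dot\varrho\rangle=-\frac12\overline\sum[\varrho^2]_j$. Up to $O(\eta^{-9})$, the other two terms contribute

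$$\eta^{-8}\Big(\langle\varrho\dot\varrho\rangle+\overline{\sum}\varrho(s_j+)[\varrho]_j\Big)=\tfrac12\eta^{-8}\,\overline{\sum}[\varrho]_j^2 .$$

By (12),

$$L(i\eta)-\eta=\sum_{k=0}^3\frac{l_k}{\eta^{2k+1}}+\frac{C_*}{\eta^8}+O(\eta^{-9}),\qquad C_*=9\varepsilon^2\alpha^2\,\overline{\sum}\dot x(s_j)^4 .$$

The function $L-\eta$ is bounded and harmonic on $\mathbb C^+$. By subharmonicity its boundary values are $L(\omega)$, which is even because $h$ is real. So the left side above equals $\frac2\pi\int_0^\infty\frac{\eta L}{\omega^2+\eta^2}d\omega$. Monotone convergence, applied four times, gives $l_k=(-1)^k\frac2\pi\int_0^\infty\omega^{2k}L\,d\omega$ and leaves

$$\frac2\pi\int_0^\infty\frac{\eta\,\omega^8L(\omega)}{\omega^2+\eta^2}\,d\omega\to C_* .$$

Since $L\ge0$, the Hardy–Littlewood Tauberian theorem for Stieltjes transforms [23] turns this limit into Theorem 2. ∎

***Slow-fast construction of chaotic spiking.*** We prove Theorem 3 by the mechanism that Terman identified in bursting neurons [24]. Rescale time so that $\Delta=1$, and freeze $S$. Near $(S,\omega_0)=(4,1)$, eliminating $x$ gives

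$$\ddot y=-\mu_1y+\mu_2\dot y+4y^3-8y^2\dot y+\cdots,\qquad\mu_1=\omega_0^2+1-\tfrac S2,\quad\mu_2=\tfrac S2-2 .$$

The omitted terms are of higher order when $y^2$, $\dot y$, $\mu_1$ and $\mu_2$ have the same size. This is the symmetric Takens–Bogdanov bifurcation [25]. Its two saddles, at $y^2\simeq\mu_1/4$, are joined by a heteroclinic cycle on a curve $\mu_2\simeq\frac25\mu_1$, and the cycle breaks with nonzero speed across this curve.

Fix $\omega_0$ slightly above 1. The cycle occurs at a value $S_h$, and for $S<S_h$ the separatrices pass inside it. The trace at the saddles is close to $-\frac85\mu_1$, so their eigenvalues $\lambda_u$ and $-\lambda_s$ satisfy $\lambda_s>\lambda_u$. To leading order, $x$ follows a hyperbolic tangent between the saddle values $\pm x_s$. Hence $J=\int(x_s-|x|)\,dt$, taken along a connection, is positive.

Identify $z$ with $-z$, so that the cycle becomes a loop. Restore the feedback with

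$$K=S_h+\alpha x_s-\frac{\alpha J\lambda_u}{2\log(1/\varepsilon)} .$$

Near the saddle take $C^2$ coordinates $(e_u,e_s,S)$ that straighten the stable and unstable manifolds of the slow manifold [26], with $e_u,e_s>0$ inside the loop. Start on a section $e_s=\text{const}$ with $\varepsilon^6\le e_u\le C\varepsilon$ and $S-S_h=O(\varepsilon)$.

The passage near the saddle lasts $(1+o(1))\lambda_u^{-1}\log(1/e_u)$. It ends with $e_s=o(\varepsilon)$, because $\lambda_s>\lambda_u$. During the passage, $|x|-x_s=O(e_u+e_s+\varepsilon|\log\varepsilon|)$. Integrating the equation for $S$, and expanding the regular part of the return map, we obtain

$$S'-S=\varepsilon\alpha J\Big[1-\frac{\log e_u}{2\log\varepsilon}+o(1)\Big],\qquad e_u'=-\beta_0(S'-S_h)+\beta_1\varepsilon+o(\varepsilon),$$

with constants $\beta_0>0$ and $\beta_1$. Define

$$r_1=\frac{e_u}{\varepsilon\alpha J\beta_0},\qquad r_2=\frac{e_u+\beta_0(S-S_h)-\beta_1\varepsilon}{\varepsilon\alpha J\beta_0}.$$

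In these variables the return map is

$$r_1'=r_1-r_2-\frac12+\frac{\log r_1}{2\log\varepsilon}+o(1),\qquad r_2'=o(1).$$

Consider the two rectangles with $|r_2|\le\frac1{20}$ and with $r_1\in[\varepsilon^4,\frac14]$ or $r_1\in[\frac13,1]$. Up to an error $\frac1{20}+o(1)$, the ends of the first go to $r_1'=\frac32$ and $-\frac14$. Those of the second go to $-\frac16$ and $\frac12$. So the first rectangle is stretched across both, and the second across the first.

Every itinerary that never visits the second rectangle twice in a row is therefore realized. This gives a compact invariant set of positive topological entropy, which persists under small changes of $K$. On it $z\neq0$, and $x$ vanishes at every turn. The variational principle provides the required state. ∎

***Analytic mean fields.*** Entrainment at almost every frequency does not depend on the corner of $|x|$. The next result covers, for instance, a feedback through $R^2$ or a sinusoidally modulated coupling [5].

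**Theorem 4.** *Let $h$ be a complex-valued real-analytic observable of a real-analytic flow in any finite dimension. Consider a state of positive entropy with a cross-section. Assume that the return map has one positive exponent and that the others are negative, which is automatic in dimension three. Then either $h$ is periodic in time along every orbit of $\Lambda$, or $L(\omega)>0$ for almost every real $\omega$.*

*Proof.* Suppose that $E$ has positive measure.

*Step 1: bounded orbits on typical unstable manifolds are reflectionless, even outside $\Lambda$.* Consider the Laurent coefficients of $H(t,\omega)-I$ at infinity with non-negative index. By Lemma 3, for small $|t|$ they are holomorphic in $\xi$ and vanish on $\mathcal C_X$. So they vanish for all $\xi$. For real $\xi$ they are analytic in $t$, so they vanish for all $t$.

Let the orbit of a real point $\gamma_X(\xi)$ stay in a compact set. The solution $\psi_h^+(t)=\Phi_h(t,0)(1,v_h(0))^T$ has norm at most $\sqrt2e^{(B-\eta)t/2}$ for $t\ge0$, and the same holds for $\psi_p^+$. The Wronskian $\det(H\psi_p^+,\psi_h^+)$ does not depend on $t$. On $\eta\ge1$ it is therefore $O(e^{-\eta t})$ for every $t>0$, and it vanishes by the Phragmén–Lindelöf principle.

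So $H$ maps $(1,v_p)^T$ to a multiple of $(1,v_h)^T$. Since $E\subset U$, Eq. (8) transfers the reflectionless property from $p$ to $h$.

*Step 2: passage to a periodic orbit.* By Katok's theorem [27] there is a hyperbolic periodic orbit $\mathcal O$ of $F$ that is homoclinically related to $\nu$. That is, for almost every $X$, $W^u(X)$ meets $W^s(\mathcal O)$ transversally, and $W^u(\mathcal O)$ meets $W^s(X)$ transversally at some point $Y$. The connecting orbits can be taken in any neighborhood of $\Lambda$.

By the inclination lemma, $Y$ is a limit of points of $W^u(F^nX)\cap W^s(X)$ whose orbits stay in a fixed compact set. By Step 1 and Lemma 1, the field of $Y$ is reflectionless on $E$, and so is that of $\mathcal O$. From now on $h$ and $p$ denote these two fields, and $T$ is the period of $p$.

*Step 3: the holonomy is rational.* Use (P) on $\mathcal O$, with $f$, $M$, $\kappa$, $\chi$ and $U$ referring to one full period. Shift time so that $h$ belongs to a point of the local unstable disc. The operator

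$$\mathcal T_\omega\Psi=M\,(\Psi\circ f)\,M(0)^{-1}$$

acts on bounded holomorphic matrix functions on $\mathbb D$ that vanish at 0. It is compact, it is entire in $\omega$, and its spectral radius is less than 1 on $U$. By (10),

$$H=I+(1-\mathcal T_\omega)^{-1}\big[MM(0)^{-1}-I\big].$$

The analytic Fredholm theorem continues $H$ meromorphically to $\mathbb C$, and the relations (8) persist. By Lemma 2, $H=G$ on $\mathbb C^+$ and $H$ is rational. Its poles $\omega_1,\dots,\omega_n$ are real, independent of $t$, and outside $U$. At each of them the monodromy of $p$ is therefore hyperbolic.

*Step 4: $h$ is asymptotically periodic.* This is the classical soliton computation [28]. Near $\omega_j$ let $\psi(t,\omega)$ be a holomorphic Floquet solution for $p$ that decays as $t\to-\infty$. Since $h-p$ is integrable there, $\lim_{s\to-\infty}\Phi_h(t,s)\psi(s)$ is holomorphic and nonzero near $\omega_j$. By (7) it equals $H\psi$.

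Thus $a^{\pm1}$ and $P_p^{-1}$ are bounded near $\omega_j$, and (6) gives $H=O(1/\eta)$. The poles are simple, and the residue at $\omega_j$ annihilates $\psi_j=\psi(\cdot,\omega_j)$. Hence

$$H=I+\sum_k\frac{c_k(t)\det(\psi_k,\,\cdot\,)}{\omega-\omega_k},$$

where $c_k$ is a nonzero solution of (2) for $h$ at $\omega_k$. Since $\det H=1$, the value of $H\psi$ at $\omega_j$ is a constant multiple $n_jc_j$.

Normalize $\sigma_1\psi_j=\bar\psi_j$. The identity $\frac d{dt}\det(\psi_k,\psi)=\frac i2(\omega_k-\omega)\psi_k^\dagger\psi$ then gives

$$\psi_j=n_jc_j+i\sum_k\Gamma_{jk}c_k,\qquad\Gamma_{jk}=\frac12\int_{-\infty}^t\psi_k^\dagger\psi_j .$$

The Gram matrix $\Gamma$ is positive definite, because solutions for distinct $\omega_j$ are linearly independent functions of $t$. Write $\psi_j=e^{\lambda_jt}\pi_j$, with $\lambda_j>0$ and $\pi_j$ of period $2T$. Then $\Gamma_{jk}=e^{(\lambda_j+\lambda_k)t}\tilde\Gamma_{jk}$, with $\tilde\Gamma$ periodic and invertible. The vectors $\tilde c_k=e^{\lambda_kt}c_k$ solve

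$$\sum_k\big(i\tilde\Gamma_{jk}+n_je^{-2\lambda_jt}\delta_{jk}\big)\tilde c_k=\pi_j .$$

They approach $2T$-periodic functions as $t\to+\infty$. So does $H_1=\sum_k\tilde c_k\det(\pi_k,\cdot)$, and by (9) so does $h$.

The orbit of $Y$ is forward asymptotic to that of $X$, which accumulates on all of $\Lambda$. Every field in $\Lambda$ is therefore a translate of one periodic function. ∎

***Conclusions.*** In the mean-field model (1), a spiking or bursting state cannot have both positive entropy and a positive fraction of drifting units. When the order parameter becomes unpredictable, almost every rotator becomes a function of its past. The feedback fixes the mean rate of this process for the fast rotators through the law $\omega^{-8}$, so the collapse is very slow in the tails of the distribution.

The sets of Theorem 3 are not shown to be attractors. At the parameters of Ref. [7] chaos is known only numerically, and Theorem 1 applies to those attractors provided that their entropy is positive. Our results do not cover finite networks or rotators with inertia. They also leave open states with several expanding directions, and aperiodic states whose support has zero entropy, such as the limit of the period-doubling cascade.
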